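\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\usepackage{parskip}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathsf d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
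\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A H\"ormander-Type Criterion for Fast Portfolio Liquidation\\ under Price-Sensitive Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the cost of steering a multi-dimensional position to zero within a short time $T$ when it follows a controlled linear SDE whose coefficients depend on a diffusion factor. The factor may be degenerate. Costs are of order $p>1$, with $p\ge2$ if the control enters the noise. For real-analytic coefficients, and initial factor values outside a proper analytic set, we prove a dichotomy: positions in an explicitly computable subspace can be closed at a cost polynomial in $1/T$, and all others cost at least $e^{c/T}$. Finite costs of exponential order do occur. For smooth coefficients, a H\"ormander-type condition gives polynomial costs for all positions, also at points where ranks drop. We find the leading term of the cost when positions are absolutely continuous and the controllability flag is regular and invariant under the noise. For quadratic costs, an elliptic factor and no control in the noise, the H\"ormander-type condition yields a smooth solution to the singular matrix HJB equation.
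\end{abstract}

\section{Introduction}

Models of optimal liquidation usually let the investor trade each asset separately and at all times. It is then obvious that a position can be closed, since selling at a constant rate will do. This changes when some instruments cannot be traded at certain prices, or when assets are traded in baskets whose composition moves with the market. One then has to ask which positions can be closed by a given deadline, and how the cost grows as the deadline gets shorter.

The literature that follows Almgren \& Chriss~\cite{AC} encodes the liquidation constraint as a singular terminal value of a PDE or BSDE; see \cite{AJK,GHS,GP} for one asset and \cite{AKPP,FRSX,HX} for matrix-valued equations. Graewe, Horst \& S\'er\'e~\cite{GHS} consider one asset whose market impact is driven by a diffusion. They show that the cost is asymptotically a multiple of $T^{1-p}$, and they build their existence proof on this asymptotics. They point out that for deterministic multi-dimensional systems the corresponding result is due to Seidman \& Yong~\cite{SY} (see \cite{Seidman} for $p=2$), and that they know of no stochastic counterpart.

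The deterministic theorem rests on Kalman's rank condition, which Silverman \& Meadows~\cite{SM} extended to time-dependent coefficients. For stochastic systems with \emph{constant} coefficients, algebraic criteria go back to Peng~\cite{Peng} for exact controllability, and to Buckdahn, Quincampoix \& Tessitore~\cite{BQT} and Goreac~\cite{Goreac} for approximate controllability. L\"u \& Wang~\cite{LW} have recently given a unified Kalman-type classification. S\^irbu \& Tessitore~\cite{ST} relate null controllability to a singular Riccati equation. For \emph{random} coefficients, Wang, Yang, Yong \& Yu~\cite{WYYY} characterize exact controllability by an observability inequality, and Goreac \& Martinez~\cite{GM} give invariance conditions for approximate controllability under Markov switching. We are not aware of an algebraic criterion for null controllability when the coefficients are driven by a diffusion, as they are in~\cite{GHS}.

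This paper gives such a criterion for polynomial costs. Suppose the coefficients are real-analytic, and that $p\ge 2$ if the control enters the noise. Finitely many differentiations and steps of linear algebra produce a subspace $R(y)$ for each factor value $y$. Our main result, Theorem~\ref{thm-main}, says that for $y$ outside a proper analytic set the cost of closing the position $x$ within time $T$ satisfies
\[
 V(T,y,x)\le CT^{-N}|x|^p \quad\text{if } x\in R(y),\qquad\quad V(T,y,x)\ge e^{c_0/T}\quad\text{if } x\notin R(y),
\]
as $T\to0$. Nothing lies in between. The subspace does not depend on $p$, and no nondegeneracy of the factor is required.

We claim no novelty for the case of constant coefficients. The dependence on the factor brings three new features. First, the answer cannot be found by freezing the factor: Kalman's condition for the frozen system is neither necessary nor sufficient (Example~\ref{ex}). Second, ranks may drop. Theorem~\ref{thm-H} gives polynomial costs at such points under a finite-type condition in the spirit of H\"ormander~\cite{Hormander}, for smooth coefficients. For analytic coefficients and a bracket-generating factor, full rank at a single point therefore implies polynomial costs everywhere. Third, the cost can be finite without being polynomial. Proposition~\ref{prop-example} exhibits a scalar system with affine coefficients for which $T\log V(T,y,x)\to(p-1)y^2/2$.

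We give two applications. Theorem~\ref{thm-SY} extends the Seidman--Yong asymptotics to factor-driven systems with absolutely continuous positions and a regular, noise-invariant controllability flag. Theorem~\ref{thm-HJB} gives a smooth solution to the HJB equation for quadratic costs, an elliptic factor and no control in the noise, under our finite-type condition. Unlike~\cite{GHS}, we do not include a dark pool.

The proofs use several known ideas. The reduction to an observability inequality is the standard duality argument, cf.~\cite{WYYY}. Our recursions are differential versions of the invariance algorithms of \cite{BQT,Goreac,Wonham}. The basic estimate is an $L^a$ relative of Norris's lemma~\cite{Norris}. Rank drops are handled with an ideal of multipliers modeled on that of Kohn~\cite{Kohn}, and losses in the estimates are removed by the iteration of Giaquinta \& Giusti~\cite{GG}.

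Section~\ref{sec-problem} introduces the control problem and states the results. Section~\ref{sec-apriori} contains the a priori estimates. The upper bounds are proved in Section~\ref{sec-upper}, the lower bounds in Section~\ref{sec-lower}, and the two applications in Section~\ref{sec-appl}. The appendix lists the standard estimates that we use.

\textit{Notational conventions.} Smooth means $C^\infty$, and analytic means real-analytic. The vectors $e_l$ form the standard basis. The constants $C,M,N$ may change from line to line. We write $\tau_U$ for the exit time of the factor from an open set $U$. In stochastic equations we usually omit the argument $Y_t$ of the coefficients.

\section{Problem formulation, assumptions and main results}\label{sec-problem}

Let $W$ be an $m$-dimensional Brownian motion with its augmented filtration. The factor is the diffusion in $\R^d$ given by
\[
 dY_t=b(Y_t)\,dt+\sum_{i=1}^m\sigma_i(Y_t)\,dW^i_t,\qquad Y_0=y.
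\]
We put
\[
 \cL=\cL_0:=\tfrac12\tr(\sigma\sigma^\top\nabla^2)+\ip b\nabla,\qquad \cL_i:=\ip{\sigma_i}\nabla\quad(1\le i\le m).
\]
Sums over $i$ always run from $1$ to $m$.

\subsection{The stochastic control problem}

The position $X$ takes values in $\R^n$ and the control $\xi$ in $\R^k$. They are related by
\begin{equation}\label{state}
 dX_t=\big(A(Y_t)X_t+B(Y_t)\xi_t\big)\,dt+\sum_i\big(C_i(Y_t)X_t+D_i(Y_t)\xi_t\big)\,dW^i_t,\qquad X_0=x.
\end{equation}
When $A=C_i=D_i=0$, the columns of $B(y)$ are the baskets that can be traded in the market state $y$, and $\xi$ is the vector of trading rates. The running costs are
\[
 c(y,x,\xi):=\ip{\eta(y)\xi}{\xi}^{p/2}+\ip{\lambda(y)x}{x}^{p/2}.
\]
A progressively measurable $\xi$ is \emph{admissible} for the horizon $T$ if $\int_0^T|\xi_t|^p\,dt<\infty$ and $X_T=0$ almost surely. With $\inf\emptyset=\infty$, the value function is
\[
 V(T,y,x):=\inf_{\xi\text{ admissible}}E\int_0^Tc(Y_t,X_t,\xi_t)\,dt .
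\]
It is nonincreasing in $T$, because a closed position stays closed under $\xi=0$.

\begin{assumption}\label{standing}
The following conditions are in force in the whole paper.
\begin{itemize}
\item[(i)] All coefficients are smooth, and $b$ and $\sigma$ are Lipschitz continuous.
\item[(ii)] The matrices $\eta(y)$ and $\lambda(y)$ are symmetric, with $\eta(y)>0$ and $\lambda(y)\ge0$.
\item[(iii)] $1<p<\infty$, and $p\ge2$ unless all $D_i$ vanish.
\end{itemize}
We call the system \emph{analytic} if $b,\sigma,A,B,C_i,D_i$ are analytic on $\R^d$.
\end{assumption}

\subsection{Heuristics and the main results}

The adjoint equation of \eqref{state} is
\begin{equation}\label{adjoint}
 dP_t=-\Big(A^\top P_t+\sum_iC_i^\top Q^i_t\Big)dt+\sum_iQ^i_t\,dW^i_t .
\end{equation}
By It\^o's formula,
\begin{equation}\label{duality}
 \ip{P_t}{X_t}-\int_0^t\Big\langle B^\top P_s+\sum_iD_i^\top Q^i_s,\ \xi_s\Big\rangle\,ds\quad\text{is a local martingale.}
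\end{equation}
We call $B^\top P+\sum_iD_i^\top Q^i$ the \emph{observation}. A solution with zero observation and $\ip{P_0}x\ne0$ is an obstruction to closing $x$. We therefore ask what else must vanish when the observation does.

A \emph{form} is a tuple $\ell=(\ell_0,\dots,\ell_m)$ of $\R^n$-valued functions of $y$. It stands for the process
\[
 \ip{\ell_0(Y_t)}{P_t}+\sum_i\ip{\ell_i(Y_t)}{Q^i_t}.
\]
The components of the observation are the forms $o_l:=(Be_l,D_1e_l,\dots,D_me_l)$, $l\le k$. We identify an $\R^n$-valued function $w$ with the form $(w,0,\dots,0)$. A form of this kind is an It\^o process, with drift and diffusion coefficients
\begin{align*}
 \dd_0w&:=(\cL w-Aw,\ \cL_1w-C_1w,\ \dots,\ \cL_mw-C_mw),\\
 \dd_iw&:=(\cL_iw,\ 0,\dots,0,\ w,\ 0,\dots,0),\qquad w\text{ in slot }i .
\end{align*}
If the process vanishes, then so do these coefficients. Forms that involve $Q$ cannot be differentiated. For scalar $g$ and $i\ge1$ we have the product rules
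\begin{equation}\label{product}
 \dd_i(gw)=g\,\dd_iw+(\cL_ig)w,\qquad \dd_0(gw)=g\,\dd_0w+\sum_i(\cL_ig)\,\dd_iw+(\cL g)w .
\end{equation}

For an analytic system, let $\cK$ be the field of quotients of analytic functions on $\R^d$, and take spans over $\cK$.

\begin{definition}\label{def-R}
Given a subspace $\cS\subset\cK^n$, put $\cM_0:=\spn\{o_1,\dots,o_k\}$ and
\begin{equation}\label{recursion}
 \cW_j:=\cS\cap\cM_j,\qquad \cM_{j+1}:=\cM_j+\spn\{\dd_iw:\ w\in\cW_j,\ 0\le i\le m\}.
\end{equation}
Let $\cW(\cS):=\bigcup_j\cW_j$. Let further
\[
 \cG(\cS):=\cM_0+\cS+\spn\{\dd_iw:\ w\in\cS,\ i\ge1\},\qquad \cI(\cS):=\{w\in\cS:\ \dd_0w\in\cG(\cS)\}.
\]
Finally, set $\cR_0:=\cK^n$, $\cR_{j+1}:=\cW(\cR_j)\cap\cI(\cR_j)$ and $\cR:=\cR_n$. We fix a basis of $\cR$ with analytic entries, and denote by $R(y)\subset\R^n$ the span of its values at $y$.
\end{definition}

Informally, $\cW(\cS)$ consists of the directions that the control generates inside $\cS$, and $\cI(\cS)$ of those from which the position need not leave $\cS$ at once. By \eqref{product}, $\cI(\cS)$ is a subspace, and it suffices to differentiate bases. The recursion \eqref{recursion} is stationary as soon as $\cW_j$ fails to grow, so $\cW(\cS)=\cW_{n-1}$. Counting dimensions also gives
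\begin{equation}\label{fixed}
 \cR=\cW(\cR)=\cI(\cR).
\end{equation}
Since $\cI(\cK^n)=\cK^n$, we have $\cR=\cK^n$ if and only if $\cW(\cK^n)=\cK^n$. Without noise and with $Y_t=t$, this is the rank condition of~\cite{SM}.

\begin{theorem}\label{thm-main}
Let the system be analytic. There is an analytic function $f\not\equiv0$, independent of $p$, $\eta$ and $\lambda$, such that the following holds whenever $f(y)\ne0$.
\begin{itemize}
\item[(i)] There are $C,N$ such that $V(T,y,x)\le CT^{-N}|x|^p$ for all $x\in R(y)$ and $T\le1$.
\item[(ii)] There is $c_0>0$ such that, for every $x\notin R(y)$, we have $V(T,y,x)\ge e^{c_0/T}$ for all small $T$.
\item[(iii)] A position $x$ lies in $R(y)$ if and only if, for every $T>0$ and every open $U\ni y$, some strategy with finite costs achieves $X_{T\wedge\tau_U}=0$.
\end{itemize}
\end{theorem}

The next condition covers smooth coefficients and points at which ranks drop.

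\begin{definition}
For a ball $U$ centered at $y_0$, run the recursion \eqref{recursion} with $\cS=C^\infty(\overline U)^n$ and spans over the ring $C^\infty(\overline U)$, and call the result $\cW^\infty$. \emph{Condition} (H) \emph{holds at} $y_0$ if, for some such $U$, there is $g\in C^\infty(\overline U)$ with $ge_1,\dots,ge_n\in\cW^\infty$ and
\[
 \cL_{i_1}\cdots\cL_{i_l}\,g(y_0)\ne0\qquad\text{for some }l\ge0\text{ and }i_1,\dots,i_l\in\{0,\dots,m\}.
\]
\end{definition}

By Cramer's rule, the determinant of any $n$ elements of $\cW^\infty$ is a candidate for $g$.

\begin{theorem}\label{thm-H}
If {\rm(H)} holds at $y_0$, then there are $C,N$ such that $V(T,y,x)\le CT^{-N}|x|^p$ for all $y$ near $y_0$, all $x\in\R^n$ and all $T\le1$.
\end{theorem}

We call the factor \emph{bracket generating} if the vector fields $\cL-\frac12\sum_i\cL_i^2,\ \cL_1,\dots,\cL_m$ and their iterated brackets span $\R^d$ at each point. This allows time and running averages of prices as components of $Y$.

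\begin{corollary}\label{cor}
For an analytic system with a bracket-generating factor, the following are equivalent.
\begin{itemize}
\item[(a)] $\cW(\cK^n)=\cK^n$.
\item[(b)] Condition {\rm(H)} holds at every point.
\item[(c)] For each compact $K\subset\R^d$ there are $C,N$ with $V(T,y,x)\le CT^{-N}|x|^p$ on $(0,1]\times K\times\R^n$.
\item[(d)] For all $y$ in a set of positive Lebesgue measure and all $x$, $\liminf_{T\to0}T\log V(T,y,x)\le0$.
\end{itemize}
\end{corollary}

\begin{example}\label{ex}
Let the system be analytic, with $C_i=D_i=0$.

(a) \emph{Two assets and one basket.} Let $B=w=(1,g)^\top$. For $i\ge1$, slot $i$ of $\dd_0w$ is $(0,\cL_ig)^\top$. It is a multiple of $w$ only if it vanishes. Hence $\cR=\{0\}$ as soon as the basket ratio $g(Y)$ has a martingale part. This holds for every $A$, including a rotation by a right angle, for which all frozen pairs $(A,B(y))$ are controllable. If instead $A=0$, $\cL_ig\equiv0$ for $i\ge1$ and $\cL g\not\equiv0$, as for a moving average of a price, then $\cR=\cK^2$. In this case no frozen pair is controllable.

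(b) \emph{Three assets and two baskets.} Let $Y$ be a scalar Brownian motion and $A=0$. Let $B$ have the columns $w=(1,y,y^2)^\top$ and $w'=(0,1,2y)^\top$. Then $\dd_1w'-\dd_0w=e_3$, so (H) holds everywhere. The missing direction is supplied by the quadratic variation of $Y$.
\end{example}

The next result shows that the order $e^{c_0/T}$ in Theorem~\ref{thm-main} is sharp, and that the exceptional set cannot be dispensed with.

\begin{proposition}\label{prop-example}
Let $Y=y+W$ be scalar, $p\ge2$, $\eta=1$, $\lambda=0$ and $dX_t=\xi_t(\mu\,dt+Y_t\,dW_t)$. Then $\cR=\{0\}$ for every $\mu\in\R$.
\begin{itemize}
\item[(i)] If $\mu=3/2$, then $V(T,y,x)\le T^{1-p}e^{(p-1)y^2/(2T)}|x|^p$ for all $T,y,x$, and
\[
 \lim_{T\to0}T\log V(T,y,x)=\tfrac12(p-1)y^2\qquad\text{whenever }xy\ne0 .
\]
\item[(ii)] If $\mu=-1$, then $V(T,y,x)=\infty$ for all $T$ whenever $xy\neq0$.
\end{itemize}
\end{proposition}

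We turn to the exact asymptotics. Let $C_i=D_i=0$. A \emph{regular invariant flag} near $y$ is a family of smooth subbundles $\{0\}=E_{-1}\subset E_0\subset\dots\subset E_J=\R^n$ over a neighborhood of $y$ with three properties:
\begin{itemize}
\item $E_0$ is the range of $B$;
\item for $i\ge1$, $\cL_i$ maps sections of $E_j$ to sections of $E_j$;
\item $E_{j+1}$ is spanned pointwise by $E_j$ and the vectors $(A-\cL)w$, with $w$ a section of $E_j$.
\end{itemize}
Such a flag exists, for instance, if $B(y)$ is onto, or if $(A,B)$ is a constant controllable pair. By the product rule, $A-\cL$ induces surjective linear maps $\bar A_j:E_j/E_{j-1}\to E_{j+1}/E_j$ in each fiber. They define a controllable deterministic system
\begin{equation}\label{limit}
 \dot z^0=B(y)\xi,\qquad \dot z^{j+1}=\bar A_j(y)z^j\quad(0\le j<J).
\end{equation}

\begin{theorem}\label{thm-SY}
Let $C_i=D_i=0$, and suppose there is a regular invariant flag near $y$. If $x\in E_j(y)\setminus E_{j-1}(y)$, then
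\[
 \lim_{T\to0}T^{p(j+1)-1}\,V(T,y,x)=\Gamma(y,x)\in(0,\infty).
\]
Here $\Gamma(y,x)$ is the least value of $\int_0^1\ip{\eta(y)\xi_s}{\xi_s}^{p/2}ds$ among controls that steer \eqref{limit} to zero at time $1$, when $z^j_0$ is the class of $x$ and the other components of $z_0$ vanish.
\end{theorem}

For $n=1$ this is the leading term found in~\cite{GHS}. Our last result concerns the HJB equation for $p=2$ and $D_i=0$. In terms of the time to maturity, it reads
\begin{equation}\label{riccati}
\left\{
\begin{aligned}
 &\partial_Tv=\cL v+A^\top v+vA+\sum_i\big(C_i^\top vC_i+C_i^\top\cL_iv+(\cL_iv)C_i\big)+\lambda-vB\eta^{-1}B^\top v,\\
 &\min_{|x|=1}\ip{v(T,y)x}{x}\to\infty\quad\text{as }T\to0,\text{ locally uniformly in }y .
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm-HJB}
Let $p=2$ and $D_i=0$. Suppose that $\sigma\sigma^\top$ is positive definite and {\rm(H)} holds at every point. Then $V(T,y,x)=\ip{v(T,y)x}x$, where $v\in C^\infty((0,\infty)\times\R^d)$ is the minimal positive semidefinite classical solution to \eqref{riccati}. The feedback
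\begin{equation}\label{feedback}
 \xi_t=-\eta(Y_t)^{-1}B(Y_t)^\top v(T-t,Y_t)X_t
\end{equation}
is optimal. If $A,B,C_i,\eta^{-1}$ are bounded, then every positive semidefinite classical solution that is bounded on $[T_1,T_2]\times\R^d$ for all $0<T_1<T_2$ equals $v$.
\end{theorem}

\section{Interpolation and a priori estimates}\label{sec-apriori}

This section makes the heuristics quantitative. Fix an exponent $a>1$ and a stopping time $\tau\le1$. For a process $Z$ put
\[
 [Z]_\tau:=\Big\|\sup_{t\le\tau}\Big|\int_0^tZ_s\,ds\Big|\Big\|_{L^a},\qquad \|Z\|_\tau:=\Big(E\int_0^\tau|Z_t|^a\,dt\Big)^{1/a}.
\]
For an It\^o process $dZ=\alpha\,dt+\gamma\,dW$ put
\[
 \{Z\}_\tau:=\Big\|\sup_{t\le\tau}|Z_t|\Big\|_{L^a}+\Big\|\Big(\int_0^\tau|\gamma_t|^2dt\Big)^{1/2}\Big\|_{L^a}.
\]
Then $[Z]_\tau\le\|Z\|_\tau\le\{Z\}_\tau$ and $[\gamma]_\tau\le\{Z\}_\tau$. The weak norm $[\,\cdot\,]_\tau$ is needed because the drift of a small process is only small after integration.

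\begin{lemma}\label{lem-interp}
Let $\theta:=(a-1)/(4a)$. The following holds with $C=C(a)$.
\begin{itemize}
\item[(i)] If an It\^o process $g$ and its drift and diffusion coefficients are bounded by $\Lambda$ on $[0,\tau]$, then $[gZ]_\tau\le C\Lambda[Z]_\tau$ for every progressive $Z$ with integrable paths.
\item[(ii)] Let $dZ=\alpha\,dt+\gamma\,dW$ be scalar. If $\{Z\}_\tau+\|\alpha\|_\tau\le N$ and $[Z]_\tau+\|Z_\tau\|_{L^a}\le I$, then
\[
 \{Z\}_\tau+[\alpha]_\tau\le CI^\theta N^{1-\theta}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_t:=\int_0^tZ_s\,ds$, and let a star denote the supremum of the modulus over $[0,\tau]$. Part (i) follows from $\int_0^tg_sZ_s\,ds=g_tF_t-\int_0^tF_s\,dg_s$ and the Burkholder--Davis--Gundy (BDG) inequality.

In (ii) we may assume $0<I<N<\infty$. Stop $Z$ at $\tau$. Its martingale part is a true martingale. For $0<h\le1$ we therefore have
\begin{align*}
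 |Z_t|&=\Big|E\Big[\frac1h\int_t^{t+h}\Big(Z_s-\int_t^s\alpha_u\,du\Big)ds\,\Big|\,\mathcal F_t\Big]\Big|\\
 &\le E\Big[\frac{2F^*}h+|Z_\tau|+h^{1-1/a}\Big(\int_0^\tau|\alpha_s|^ads\Big)^{1/a}\,\Big|\,\mathcal F_t\Big].
\end{align*}
Doob's inequality and the choice $h=(I/N)^{1/2}$ give $\|Z^*\|_{L^a}\le CN(I/N)^{2\theta}$.

Let $G^2:=\int_0^\tau|\gamma_t|^2dt$. It\^o's formula for $Z^2$ yields
\[
 G^2\le (Z^*)^2+2Z^*\int_0^\tau|\alpha_t|\,dt+2\Big|\int_0^\tau Z_t\gamma_t\,dW_t\Big| .
\]
We raise this to the power $a/2$. The BDG inequality holds for all positive exponents because the martingale is continuous. Together with the Cauchy--Schwarz inequality it gives
\[
 E[G^a]\le CE\Big[(Z^*)^{a/2}\Big(Z^*+\int_0^\tau|\alpha_t|\,dt+G\Big)^{a/2}\Big]\le C\|Z^*\|_{L^a}^{a/2}N^{a/2}.
\]
Thus $\|G\|_{L^a}\le CN(I/N)^\theta$. Finally, $[\alpha]_\tau\le2\|Z^*\|_{L^a}+C\|G\|_{L^a}$.
\end{proof}

We apply the lemma to the adjoint equation in the following local setting. Let $U$ be the ball of radius $2r_0$ around $y_0$, where $r_0\le1$, and let $\cC:=C^\infty(\overline U)$. Only the values of the coefficients on $\overline U$ will matter. Fix $w^1,\dots,w^\rho\in\cC^n$, and let $\cS$ be their span over $\cC$. Define $\cG(\cS)$ as in Definition~\ref{def-R} with spans over $\cC$, and assume that
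\begin{equation}\label{viable}
 \dd_0w^l\in\cG(\cS),\qquad l=1,\dots,\rho .
\end{equation}
In order to restart at stopping times later, we allow the filtration to be generated by $W$ and an independent $\sigma$-field $\mathcal F_0$. The initial value $Y_0$ may be any $\mathcal F_0$-measurable variable with $|Y_0-y_0|<r_0$. For $0<r\le r_0$ let
\[
 \tau_r:=r\wedge\inf\{t:\ |Y_t-Y_0|\ge r\}.
\]

Fix $a\in(1,2]$. Let $0<R\le r_0$, and let $(P,Q)$ solve \eqref{adjoint} on $[0,\tau_R]$ with $\{P\}_{\tau_R}<\infty$. We use the same symbol for a form and for its process. For $r\le R$ put
\[
 O(r):=\sum_{l=1}^k\|o_l\|_{\tau_r},\qquad N(r):=O(r)+\sum_{l=1}^\rho\{w^l\}_{\tau_r}.
\]
Both functions are nondecreasing. They are finite because $a\le2$. By \eqref{product}, \eqref{viable} and $a\le 2$, every $w\in\cS$ satisfies
\begin{equation}\label{crude}
 \{w\}_{\tau_r}+\|\dd_0w\|_{\tau_r}\le C_wN(r).
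\end{equation}

We call a quantity $F(r)$ \emph{controlled} if there are $C$, $M$ and $\vartheta\in(0,1)$, independent of $R$, $Y_0$ and $(P,Q)$, such that
\begin{equation}\label{controlled}
 F(r)\le C(s-r)^{-M}O(s)^\vartheta N(s)^{1-\vartheta},\qquad 0<r<s\le R .
\end{equation}
Since $O\le N$, the exponent $\vartheta$ may always be decreased. Hence sums of controlled quantities are controlled. Moreover, $F$ is controlled if \eqref{controlled} holds with a controlled quantity in place of $O$. To see this, use the two inequalities on the two halves of $[r,s]$. We call a form $\ell$ \emph{observed} if $r\mapsto[\ell]_{\tau_r}$ is controlled.

\begin{lemma}\label{lem-observed}
The observed forms are a $\cC$-module that contains $o_1,\dots,o_k$. If $w\in\cS$ is observed, then $\{w\}_{\tau_r}$ is controlled and $\dd_0w,\dots,\dd_mw$ are observed.
\end{lemma}

\begin{proof}
The first statement follows from Lemma~\ref{lem-interp}(i) and $[o_l]_{\tau_r}\le O(r)$.

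Let $r<s$ and $\Lambda:=(s-r)^{-2}$. Choose a smooth function $\chi(t,y)$ that equals $1$ if $t\le r$ and $|y|\le r$, and vanishes if $t\ge s$ or $|y|\ge s$. We may take its derivatives up to order two bounded by $C\Lambda$. The process
\[
 Z_t:=\chi(t,Y_t-Y_0)\ip{w(Y_t)}{P_t}
\]
vanishes at $\tau_s$. Let $\alpha$ be its drift. It\^o's formula, \eqref{crude} and $a\le2$ give $\{Z\}_{\tau_s}+\|\alpha\|_{\tau_s}\le C\Lambda N(s)$. Lemma~\ref{lem-interp}(i) gives $[Z]_{\tau_s}\le C\Lambda[w]_{\tau_s}$. As $Z$ agrees with the process of $w$ on $[0,\tau_r]$, Lemma~\ref{lem-interp}(ii) shows that
\[
 \{w\}_{\tau_r}+[\dd_0w]_{\tau_r}\le C\Lambda\,[w]_{\tau_s}^\theta N(s)^{1-\theta}.
\]
The left-hand side is therefore controlled. It dominates $[\dd_iw]_{\tau_r}$ for $i\geq 1$.
\end{proof}

Each differentiation lowers the exponent $\vartheta$. The loss disappears once the observed forms include those that define $N$.

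\begin{lemma}\label{lem-obs}
If $w^1,\dots,w^\rho$ are observed, then there are $C,M$, independent of $R$, $Y_0$ and $(P,Q)$, with
\[
 \sum_{l=1}^\rho\big\|\ip{w^l(Y_0)}{P_0}\big\|_{L^a}\le CR^{-M}O(R).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-observed}, $N$ itself is controlled. Young's inequality gives constants $C,M>0$ with
\[
 N(r)\le\tfrac12N(s)+C(s-r)^{-M}O(R),\qquad 0<r<s\le R .
\]
Take $\kappa\in(0,1)$ with $\kappa^M=3/4$, and put $s_j:=R-\kappa^jR/2$. Iterating,
\[
 N(R/2)\le2^{-j}N(s_j)+CR^{-M}O(R)\sum_{l<j}(2/3)^l .
\]
Since $N(s_j)\le N(R)<\infty$, we may let $j\to\infty$. The left-hand side of the assertion is at most $N(R/2)$.
\end{proof}

\section{Existence of strategies with polynomial costs}\label{sec-upper}

We keep the local setting of Section~\ref{sec-apriori}.

\begin{proposition}\label{prop-control}
Assume \eqref{viable}. Let $p\ge2$, and suppose that $w^1,\dots,w^\rho$ are observed for $a=p/(p-1)$. There are $C,M$ with the following property. For all $R\le r_0$ and $X_0=\sum_lx_lw^l(Y_0)$ with $x_l\in L^p(\mathcal F_0)$, there is a control with $X_{\tau_R}=0$ and
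\begin{equation}\label{control-bound}
 E\Big[\int_0^{\tau_R}|\xi_t|^pdt+\sup_{t\le\tau_R}|X_t|^p\Big]\le CR^{-M}\sum_lE|x_l|^p .
\end{equation}
\end{proposition}

\begin{proof}
For $\zeta\in L^a(\mathcal F_{\tau_R};\R^n)$, let $(P,Q)$ be the solution to \eqref{adjoint} with $P_{\tau_R}=\zeta$ given by Lemma~\ref{lem-standard}(ii). By Lemma~\ref{lem-obs},
\[
 B^\top P+\sum_iD_i^\top Q^i\ \longmapsto\ -E\ip{P_0}{X_0}
\]
is a well-defined linear functional on a subspace of the progressive $L^a$-processes on $[0,\tau_R]$. Its norm is at most $CR^{-M}\sum_l\|x_l\|_{L^p}$. By the Hahn--Banach theorem, it is represented by a progressive $L^p$-process $\xi$ with the same bound. Lemma~\ref{lem-standard}(i) then gives \eqref{control-bound}.

By H\"older's inequality, the local martingale \eqref{duality} has an integrable supremum on $[0,\tau_R]$. Hence $E\ip\zeta{X_{\tau_R}}=0$. As $\zeta$ is arbitrary, $X_{\tau_R}=0$.
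\end{proof}

Given $T\le1$, we take $R=T\wedge r_0$ and set $\xi=0$ after $\tau_R\le T$. This strategy is admissible, and its cost is polynomial in $1/T$. For $p<2$ we use the control constructed for $p=2$, together with Jensen's inequality. It thus remains to check that the relevant forms are observed.

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
Let $w^1,\dots,w^\rho$ be the fixed basis of $\cR$. Choose a basis of each space $\cW_j$, $j<n$, in the recursion \eqref{recursion} for $\cS=\cR$. By \eqref{product} and \eqref{fixed}, the following linear relations hold over $\cK$.
\begin{itemize}
\item Each $\dd_0w^l$ is a combination of the observation forms, the $w^{l'}$ and the $\dd_iw^{l'}$ with $i\ge1$.
\item Each basis vector of $\cW_j$ is a combination of the $w^l$. It is also a combination of the observation forms, the basis vectors of $\cW_{j-1}$ and their images under $\dd_0,\dots,\dd_m$. Here $\cW_{-1}=\{0\}$.
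\item Each $w^l$ is a combination of the basis vectors of $\cW_{n-1}$.
\end{itemize}
Only finitely many elements of $\cK$ occur as entries or coefficients. Let $f_1$ be the product of their denominators.

If $f_1(y)\ne0$, then all these relations hold over $C^\infty(\overline U)$ for a small ball $U$ around $y$. The first is \eqref{viable}. By the other two, Lemma~\ref{lem-observed} and induction on $j$, the $w^l$ are observed. Proposition~\ref{prop-control} proves (i). As $R$ can be taken arbitrarily small, it also proves the ``only if'' part of (iii).
\end{proof}

For Theorem~\ref{thm-H} we take $\rho=n$ and $w^l=e_l$. Then $\cG(\cS)$ contains all forms, so \eqref{viable} holds. We call $g\in\cC$ a \emph{multiplier} if $ge_1,\dots,ge_n$ are observed. The multipliers form an ideal.

\begin{lemma}\label{lem-mult}
If $g$ is a multiplier, then $g\ell$ is observed for every form $\ell$ with entries in $\cC$. Moreover, $\cL_0g,\dots,\cL_mg$ are multipliers.
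\end{lemma}

\begin{proof}
By Lemma~\ref{lem-observed}, $\{gP\}_{\tau_r}$ is controlled. The diffusion coefficients of $gP$ are $\gamma^i=(\cL_ig)P+gQ^i$. Thus $g^2Q^i=g\gamma^i-(\cL_ig)\,gP$, and
\[
 G(r):=\Big\|\Big(\int_0^{\tau_r}g^4|Q_t|^2dt\Big)^{1/2}\Big\|_{L^a}\le C\{gP\}_{\tau_r}
\]
is controlled. The Cauchy--Schwarz inequality, used in time and in probability, gives
\[
 \Big\|\Big(\int_0^{\tau_r}g^2|Q_t|^2dt\Big)^{1/2}\Big\|_{L^a}\le CG(r)^{1/2}N(r)^{1/2}.
\]
So the components of $gQ$ are observed, as are those of $gP$. This proves the first claim.

For $i\ge1$, the form $(\cL_ig)e_l=\dd_i(ge_l)-g\,\dd_ie_l$ is now observed by Lemma~\ref{lem-observed}. Hence $\cL_ig$ is a multiplier, and the first claim applies to it. It follows that
\[
 (\cL g)e_l=\dd_0(ge_l)-g\,\dd_0e_l-\sum_i(\cL_ig)\,\dd_ie_l
\]
is observed as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-H}]
Shrink $U$ so that the iterated derivative of $g$ in (H) has no zero in $\overline U$. By Lemma~\ref{lem-observed} and induction, all elements of $\cW^\infty$ are observed. So $g$ is a multiplier, and by Lemma~\ref{lem-mult} so is its iterated derivative. The latter is invertible in $\cC$. Hence $e_1,\dots,e_n$ are observed, and Proposition~\ref{prop-control} applies to every initial position.
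\end{proof}

\section{Exponential lower bounds}\label{sec-lower}

In this section the system is analytic. We show that a position which is small at a stopping time, reached before the factor has moved far, must have started close to $R(y)$. The tool is again Lemma~\ref{lem-interp}, now applied to the state equation.

A \emph{primal form} is a pair $\varphi=(\varphi_0,\varphi_1)\in\cK^n\times\cK^k$. It stands for the process $\ip{\varphi_0(Y_t)}{X_t}+\ip{\varphi_1(Y_t)}{\xi_t}$. We identify $v\in\cK^n$ with $(v,0)$. The drift and diffusion coefficients of $\ip{v(Y)}X$ are
\begin{align*}
 \delta_0v&:=\Big(\cL v+A^\top v+\sum_iC_i^\top\cL_iv,\ \ B^\top v+\sum_iD_i^\top\cL_iv\Big),\\
 \delta_iv&:=\big(\cL_iv+C_i^\top v,\ \ D_i^\top v\big).
\end{align*}
Orthogonal complements refer to the standard bilinear pairing over $\cK$.

\begin{lemma}\label{lem-algebra}
Let $\cS\subset\cK^n$ be a subspace and $\pi=(v,\pi_1,\dots,\pi_m)\in\cG(\cS)^\perp$. Put $v_i:=\pi_i-\cL_iv$. Then $v,v_1,\dots,v_m\in\cS^\perp$. The primal form
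\begin{equation}\label{vpi}
 v_\pi:=\delta_0v+\sum_i\delta_iv_i
\end{equation}
belongs to $\cK^n$, and $\ip{v_\pi}w=-\ip{\dd_0w}\pi$ for all $w\in\cS$.
\end{lemma}

\begin{proof}
Let $w\in\cS$. Since $w$ and $\dd_iw$, $i\ge1$, lie in $\cG(\cS)$, we have $\ip wv=0$ and
\[
 0=\ip{\dd_iw}\pi=\cL_i\ip wv+\ip w{v_i}=\ip w{v_i}.
\]
The second component of \eqref{vpi} is $B^\top v+\sum_iD_i^\top\pi_i$. It vanishes because $\pi\perp\cM_0$. The first component is
\[
 \cL v+A^\top v+\sum_i(C_i^\top\pi_i+\cL_iv_i).
\]
Differentiating the identities $\ip wv=\ip w{v_i}=0$ gives
\[
 \ip w{\cL v}=-\ip{\cL w}v-\sum_i\ip{\cL_iw}{\cL_iv},\qquad \ip w{\cL_iv_i}=-\ip{\cL_iw}{v_i}.
\]
Hence $\ip{v_\pi}w=-\ip{\cL w-Aw}v-\sum_i\ip{\cL_iw-C_iw}{\pi_i}$, as claimed.
\end{proof}

Let $1<a<p$. Given a ball $U\ni y$, a stopping time $\tau\le1\wedge\tau_U$ and a control, put
\[
 N:=|x|+\Big(E\int_0^\tau|\xi_t|^pdt\Big)^{1/p},\qquad I:=\|X_\tau\|_{L^a}.
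\]
We consider only controls with $N<\infty$. By Lemma~\ref{lem-standard}(i), $I\le CN$.

We call a primal form $\varphi$ \emph{negligible} if there is an analytic $f\not\equiv0$, with $f\varphi$ analytic, such that the following holds. For every ball with $\overline U\subset\{f\ne0\}$, every $p$ as in Assumption~\ref{standing} and every $a\in(1,p)$, there are $C$ and $\vartheta\in(0,1)$ with
\begin{equation}\label{negligible}
 [\varphi]_\tau\le CI^\vartheta N^{1-\vartheta}\qquad\text{for all }y\in U\text{ and all }x,\tau,\xi .
\end{equation}
By Lemma~\ref{lem-interp}(i), the negligible forms are a vector space over $\cK$.

Every $v\in\cK^n$ that is analytic near $\overline U$ satisfies $\{v\}_\tau+\|\delta_0v\|_\tau\le CN$. This uses Assumption~\ref{standing}(iii). Moreover, $\|\ip{v(Y_\tau)}{X_\tau}\|_{L^a}\le CI$. Lemma~\ref{lem-interp}(ii) therefore yields the following rule:
\begin{equation}\label{rule}
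 v\in\cK^n\text{ negligible}\quad\Longrightarrow\quad \{v\}_\tau\le CI^{\vartheta}N^{1-\vartheta}\ \text{ and }\ \delta_0v,\dots,\delta_mv\text{ are negligible},
\end{equation}
with a smaller $\vartheta$.

\begin{lemma}\label{lem-step}
If all elements of $\cS^\perp$ are negligible, then so are all elements of $\cI(\cS)^\perp$ and of $\cW(\cS)^\perp$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the span of $\cS^\perp$ and of the vectors $v_\pi$ with $\pi\in\cG(\cS)^\perp$. By Lemma~\ref{lem-algebra} and \eqref{rule}, its elements are negligible. If $w\perp\mathcal N$, then $w\in\cS$ and $\dd_0w$ is orthogonal to $\cG(\cS)^\perp$, so that $w\in\cI(\cS)$. Hence $\cI(\cS)^\perp\subset\mathcal N$.

For the second claim write $\cW:=\cW(\cS)$, $\cM:=\bigcup_j\cM_j$ and $\cP:=\cK^n\cap\cM$. Then $\cW=\cS\cap\cP$, and so $\cW^\perp=\cS^\perp+\cP^\perp$. Choose a basis $v^1,\dots,v^\nu$ of $\cW^\perp$ from $\cS^\perp\cup\cP^\perp$, and let $v$ be one of its members. There are two cases.
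\begin{itemize}
\item If $v\in\cS^\perp$, then $\delta_0v$ is negligible by \eqref{rule}.
\item Let $v\in\cP^\perp$. The projection of $\cM^\perp$ onto slot $0$ is $\cP^\perp$, so some $\pi\in\cM^\perp$ has $v$ in slot $0$. The space $\cM$ contains $\cG(\cW)$ and $\dd_0\cW$. Lemma~\ref{lem-algebra}, applied to $\cW$, gives $\delta_0v=v_\pi-\sum_i\delta_iv_i$ with $v_\pi,v_1,\dots,v_m\in\cW^\perp$. Since $\delta_i(gv^l)=g\,\delta_iv^l+(\cL_ig)v^l$, the form $\delta_0v$ is a $\cK$-linear combination of the $v^l$ and the $\delta_iv^l$ with $i\ge1$.
\end{itemize}
Let $Z^l:=\ip{v^l(Y)}X$. On a closed ball that avoids the zeros of the finitely many denominators involved, we obtain
\[
 dZ_t=\big(H_t(Z_t,\gamma_t)+\varphi_t\big)\,dt+\gamma_t\,dW_t .
\]
Here $H_t$ is linear with bounded coefficients, and the components of $\varphi$ are negligible. Put $\Phi_t:=\int_0^t\varphi_s\,ds$. Then $Z-\Phi$ solves a linear BSDE with terminal value $Z_\tau-\Phi_\tau$ and inhomogeneity $H_t(\Phi_t,0)$. Lemma~\ref{lem-standard}(ii) gives $\{Z\}_\tau\le C(I+[\varphi]_\tau)$. Hence all $v^l$ are negligible.
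\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii) and (iii)]
We have $\cR_0^\perp=\{0\}$ and $\cR_{j+1}^\perp=\cW(\cR_j)^\perp+\cI(\cR_j)^\perp$. By Lemma~\ref{lem-step}, all elements of $\cR^\perp$ are negligible.

Choose a basis of $\cR^\perp$ with analytic entries. Let $f$ be the product of $f_1$, of the functions in the definition of negligibility for this basis, and of nonzero maximal minors of the bases of $\cR$ and $\cR^\perp$. Let $f(y)\ne0$, and let $U$ be a ball around $y$ with $\overline U\subset\{f\ne0\}$. The values at $y$ of the basis of $\cR^\perp$ span $R(y)^\perp$. Evaluating the processes in \eqref{rule} at time $0$, we find
\begin{equation}\label{distance}
 \operatorname{dist}(x,R(y))\le CI^\vartheta N^{1-\vartheta}.
\end{equation}
Take $T\le1$ and $\tau=T\wedge\tau_U$. A strategy with finite costs has $N<\infty$. If $X_\tau=0$, then \eqref{distance} gives $x\in R(y)$. This completes the proof of (iii).

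For any admissible strategy with finite costs, $X_\tau$ vanishes unless $\tau_U<T$. H\"older's inequality and Lemma~\ref{lem-standard}(i) and (iii) give
\[
 I\le CN\,\mathbb P(\tau_U<T)^{1/a-1/p}\le CNe^{-c_1/T}
\]
for some $c_1>0$. By \eqref{distance}, $N\ge C^{-1}e^{\vartheta c_1/T}\operatorname{dist}(x,R(y))$. Since $\eta$ is uniformly positive definite on $\overline U$, the cost is at least $C^{-1}(N-|x|)^p$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Theorem~\ref{thm-H} shows that (b) implies (c), and (c) clearly implies (d). Under (d), Theorem~\ref{thm-main}(ii) gives $R(y)=\R^n$ for some $y$, and (a) follows.

Assume (a). We claim that each $\cM_j$ is spanned over $\cK$ by analytic forms that also arise in the recursion over smooth functions. This is clear for $j=0$. If it holds for $j$, then clearing denominators shows that each $w\in\cW_j$ has an analytic multiple $gw\in\cW^\infty$, with $g\not\equiv0$ analytic. By \eqref{product}, the forms $\dd_iw$ lie in the $\cK$-span of $gw$ and $\dd_0(gw),\dots,\dd_m(gw)$. This proves the claim. In particular, there is an analytic $g\not\equiv0$ with $ge_1,\dots,ge_n\in\cW^\infty$.

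Fix $y_0$, and choose iterated brackets $Z_1,\dots,Z_d$ that form a basis at $y_0$. They belong to the real algebra generated by $\cL_0,\dots,\cL_m$. Composing their flows gives an analytic chart around $y_0$. In this chart the derivatives of $g$ at $y_0$ are the numbers $Z_1^{\alpha_1}\cdots Z_d^{\alpha_d}g(y_0)$. They do not all vanish, so (H) holds at $y_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-example}]
The only observation form is $(\mu,y)$. Thus $\cW_0=\{0\}$, and $\cR=\{0\}$.

(i) By It\^o's formula, the state equation is solved by
\[
 \xi_t=-\frac xT\exp\Big(\frac{y^2}{2T}-\frac{Y_t^2}{2(T-t)}\Big),\qquad X_t=-(T-t)\xi_t .
\]
The control is bounded, so $X_T=0$. The upper bound follows from
\[
 E\big[e^{-pY_t^2/(2(T-t))}\big]\le E\big[e^{-Y_t^2/(2(T-t))}\big]=\sqrt{(T-t)/T}\;e^{-y^2/(2T)}.
\]
For the lower bound let $0<\varepsilon<1\wedge|y|$. Let $U$ be the interval of radius $|y|-\varepsilon$ around $y$, and $\tau=T\wedge\tau_U$ with $T\le1$. Let $P$ be the stochastic exponential of $-\int\mu Y^{-1}dW$ on $[0,\tau]$. All moments of its supremum are bounded uniformly in $T$, and $PX$ is a local martingale. For an admissible control with finite costs we obtain
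\[
 |x|=\big|E[P_\tau X_\tau;\,\tau_U<T]\big|\le C_\varepsilon N\,\mathbb P(\tau_U<T)^{(1-\varepsilon)(p-1)/p}.
\]
Since $\mathbb P(\tau_U<T)\le2e^{-(|y|-\varepsilon)^2/(2T)}$, it follows that
\[
 \liminf_{T\to0}T\log V(T,y,x)\ge\tfrac12(1-\varepsilon)(p-1)(|y|-\varepsilon)^2 .
\]
Now let $\varepsilon\to0$.

(ii) Here $YX$ is a local martingale. If $\xi$ has finite costs, then $\sup_{t\le T}|X_t|\in L^{3/2}$ by the BDG and H\"older inequalities. So $YX$ is a martingale, and $E[Y_TX_T]=xy\ne0$.
\end{proof}

\section{Asymptotic behavior and verification argument}\label{sec-appl}

To prove Theorem~\ref{thm-SY} we treat the scaling parameter as an additional, constant component of the factor. This is allowed because Section~\ref{sec-upper} requires no nondegeneracy. It provides bounds that are uniform as $T\to0$.

\begin{proof}[Proof of Theorem~\ref{thm-SY}]
Choose a smooth invertible matrix function $G$ near $y$, with columns grouped in blocks $0,\dots,J$, such that the blocks $0,\dots,l$ span $E_l$. The process $X'=G(Y)^{-1}X$ satisfies an equation of type \eqref{state} with $D_i'=0$ and
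\[
 B'=G^{-1}B,\qquad C_i'=-G^{-1}\cL_iG,\qquad A'=G^{-1}(A-\cL)G+\sum_i(C_i')^2 .
\]
The range of $B'$ is block $0$. The matrices $C_i'$ are block upper triangular. We have $A'_{ll'}=0$ for $l>l'+1$, and $A'_{l+1,l}$ represents $\bar A_l$.

Put $T=\varepsilon^2$, $Y^\varepsilon_s:=Y_{Ts}$ and $z^l_s:=T^{-l-1}(X')^l_{Ts}$. With the rescaled Brownian motion and the control $\xi_{Ts}$, the process $z$ has the coefficients $B'$ and
\[
 A^\varepsilon_{ll'}=\varepsilon^{2(l'+1-l)}A'_{ll'},\qquad (C^\varepsilon_i)_{ll'}=\varepsilon^{1+2(l'-l)}(C_i')_{ll'} .
\]
These are smooth functions of the enlarged factor $(\varepsilon,Y^\varepsilon)$ near $(0,y)$. At that point they reduce to \eqref{limit}.

The enlarged system satisfies (H) at $(0,y)$ with $g=1$. Indeed, block $0$ lies in $\cW^\infty$. Suppose that the blocks up to $l<J$ do, and let $e$ be a basis vector in block $l$. Then $C_i^\varepsilon e\in\cW^\infty$. The form $\dd_0e+\sum_i\dd_i(C_i^\varepsilon e)$ vanishes in the slots $1,\dots,m$, and it equals $-\bar A_le$ modulo the blocks up to $l$. Since $\bar A_l$ has a smooth right inverse, block $l+1$ lies in $\cW^\infty$. By the proof of Theorem~\ref{thm-H}, Proposition~\ref{prop-control} applies to all initial positions, with a radius $r_0$ and constants that do not depend on small $\varepsilon$.

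We start $X$ from $T^{j+1}x$. Then $z_0$ converges to the initial value in the theorem. By homogeneity, $T^{p(j+1)-1}V(T,y,x)$ is the minimal cost over the rescaled time interval $[0,1]$. While the factor is near $y$ we have $|X_{Ts}|\le CT|z_s|$, so the $\lambda$-term is of lower order there.

\emph{Upper bound.} Fix $0<r<r_0$. By scaling, some deterministic control steers \eqref{limit} to zero at time $1-r$, at the cost $(1-r)^{1-p(j+1)}\Gamma(y,x)$. Apply it up to the time
\[
 \tau:=(1-r)\wedge\inf\{s:\ |Y^\varepsilon_s-y|\ge r_0/2\}.
\]
As $\varepsilon\to0$, we have $\sup_{s\le1}|Y^\varepsilon_s-y|\to0$ in probability. So the coefficients converge boundedly on $[0,\tau]$, and $z_\tau\to0$ in $L^{p\vee2}$. Proposition~\ref{prop-control}, started at $\tau$ with $R=r$, closes the remaining position by time $1$ at a cost that tends to zero. Letting $r\to0$, the upper limit is at most $\Gamma(y,x)$.

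\emph{Lower bound.} Consider admissible controls with bounded rescaled costs, and keep the symbol $\xi$ for the rescaled control. For small $r$ let $\tau:=1\wedge\inf\{s:|Y^\varepsilon_s-y|\ge r\}$. On $[0,\tau]$, both $\xi$ and $\sup|z|$ are bounded in $L^p$, and $\mathbb P(\tau<1)\to0$. Put $\bar z_s:=E[z_{s\wedge\tau}]$ and $\bar\xi_s:=E[\xi_s1_{\{s\le\tau\}}]$.

By H\"older's inequality, $(\bar z,\bar\xi)$ satisfies the integrated form of \eqref{limit} up to an error that tends to zero uniformly, and $\bar z_1\to0$. As \eqref{limit} is controllable, a correction that tends to zero in $L^p$ makes $\bar\xi$ admissible for the problem defining $\Gamma(y,x)$. Before $\tau$ we have $\eta(Y^\varepsilon)\ge(1-Cr)\eta(y)$. By Jensen's inequality, the lower limit is at least $(1-Cr)^{p/2}\Gamma(y,x)$. Let $r\to0$.

Finally, $0<\Gamma(y,x)<\infty$ because \eqref{limit} is controllable and its initial value is not zero.
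\end{proof}

For Theorem~\ref{thm-HJB} we use the familiar penalization scheme, as in~\cite{AJK}. Theorem~\ref{thm-H} takes the place of the bound obtained from selling at a constant rate.

\begin{proof}[Proof of Theorem~\ref{thm-HJB}]
Let $u$ be a symmetric classical solution to the differential equation in \eqref{riccati}. By It\^o's formula, the process
\begin{equation}\label{square}
 \ip{u(T-t,Y_t)X_t}{X_t}+\int_0^tc(Y_s,X_s,\xi_s)\,ds
\end{equation}
has the drift $|\eta^{1/2}(\xi_t+\eta^{-1}B^\top uX_t)|^2$.

\emph{Construction.} Let $U_j$ be the ball of radius $j$ around the origin. Choose $g_j\in C_c^\infty(U_j)$ with $0\le g_j\le j$ and $g_j=j$ on $U_{j-1}$. Consider the differential equation on $U_j$, with initial value $g_j\,\mathrm{Id}$ and zero lateral values. It is a semilinear system with a scalar, uniformly elliptic principal part, and it is linear in the gradient. It therefore has a unique local solution $v_j$, continuous up to the boundary and smooth inside, which continues as long as it stays bounded \cite[Chapter~VII]{LSU}. By uniqueness, $v_j$ is symmetric.

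By \eqref{square} and localization,
\[
 \ip{v_j(T,y)x}x=\min_\xi E\Big[\int_0^{T\wedge\tau_{U_j}}c(Y_t,X_t,\xi_t)\,dt+1_{\{T<\tau_{U_j}\}}\,g_j(Y_T)|X_T|^2\Big].
\]
This lies between $0$ and the cost of $\xi=0$, so $v_j$ exists for all times. The formula also gives $v_j\le v_{j+1}$ and $\ip{v_jx}x\le V$.

By Theorem~\ref{thm-H}, the $v_j$ are locally bounded on $(0,\infty)\times\R^d$, uniformly in $j$. By interior parabolic estimates, they converge locally with all derivatives to a smooth solution $v$ with $\ip{vx}x\le V$. Since $v\ge v_j$ for all $j$, the singular condition in \eqref{riccati} holds.

\emph{Verification.} Let $u$ be any positive semidefinite classical solution to \eqref{riccati}. Use the feedback \eqref{feedback} on $[0,T)$, with $u$ in place of $v$. Then \eqref{square} is a nonnegative local martingale. Hence the cost is at most $\ip{u(T,y)x}x$, and \eqref{square} has a finite limit as $t\to T$. The paths of $Y$ are bounded, so the singular condition forces $X_t\to0$. The feedback is therefore admissible, and $V\le\ip{ux}x$. For $u=v$ this proves that $V=\ip{vx}x$ and that \eqref{feedback} is optimal. For general $u$ it proves minimality.

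\emph{Uniqueness.} We borrow the time shift of~\cite{GHS}. Let the coefficients and $u$ be bounded as stated. Insert into \eqref{square} the optimal strategy for the horizon $T-h$, where $0<h<T$. Then $\sup_t|X_t|^2$ is integrable and $X_{T-h}=0$. Localization and dominated convergence give $u(T,y)\le v(T-h,y)$. Letting $h\to0$ yields $u\le v$.
\end{proof}

\section{Conclusion}

For analytic systems satisfying Assumption~\ref{standing}, and factor values outside a proper analytic set, we have determined which positions can be closed at polynomial cost. All other positions are at least exponentially expensive. The answer depends on finitely many derivatives of the coefficients, and not on the cost functional. Condition (H) gives the polynomial bound for smooth coefficients and at points where ranks drop.

Two questions remain open. We have found the exact polynomial exponent only under the hypotheses of Theorem~\ref{thm-SY}. Nor have we decided in general whether a cost in the exponential regime is finite. Proposition~\ref{prop-example} shows that $\cR$ alone does not determine this.

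\appendix
\section{Appendix}

We state the three standard estimates used above, in the notation of Section~\ref{sec-apriori}.

\begin{lemma}\label{lem-standard}
Let $U$ be a ball containing $Y_0$, and let $\tau\le1\wedge\tau_U$ be a stopping time.
\begin{itemize}
\item[(i)] Under Assumption~\ref{standing}, every solution to \eqref{state} satisfies
\[
 E\sup_{t\le\tau}|X_t|^p\le CE\Big[|X_0|^p+\int_0^\tau|\xi_t|^pdt\Big].
\]
\item[(ii)] Let $a>1$. Let $H_t(z,\gamma)$ be linear in $(z,\gamma)$ with bounded progressive coefficients. Let $\zeta\in L^a(\mathcal F_\tau)$, and let $\psi$ be progressive with $\int_0^\tau|\psi_t|\,dt\in L^a$. Then
\[
 dZ_t=\big(H_t(Z_t,\gamma_t)+\psi_t\big)\,dt+\gamma_t\,dW_t,\qquad Z_\tau=\zeta,
\]
has exactly one solution with $\{Z\}_\tau<\infty$. It satisfies $\{Z\}_\tau\le C\big\||\zeta|+\int_0^\tau|\psi_t|\,dt\big\|_{L^a}$.
\item[(iii)] If $Y_0=y\in U$ is deterministic, then $\mathbb P(\tau_U<T)\le Ce^{-c_1/T}$ for some $c_1>0$ and all $T\le1$.
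\end{itemize}
The constants do not depend on $\tau$.
\end{lemma}

Part (i) is the usual consequence of the BDG inequality, as the coefficients are bounded on $U$. Part (ii) is \cite[Proposition~3.2 and Theorem~4.2]{BDHPS}, applied with the driver set to zero after $\tau$. Its proof needs only the martingale representation property, which is unaffected by an independent $\mathcal F_0$. Part (iii) follows from the exponential inequality for continuous martingales.

\end{document}
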